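\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\du}{\,\mathrm{d}u}

\begin{document}

\title{On the sample size needed by any transform of the Vincze-statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Vincze-statistic $(R,D)$ consists of the one-sided two-sample Smirnov statistic $D$ and the rank $R$ at which it is attained. We study all tests based on it, for comparable sample sizes and fixed level and power. If two continuous distributions are within Kolmogorov distance $d$ and total variation distance $v\ge d$, then every such test needs a total sample size $N$ of order at least $\max\{1/(dv),d^{-4/3}\}$. For all $d\le v$ this order is attained at some one-sided alternative, by a test which uses $R$ alone and is tuned to that alternative. Consequently, if the two distribution functions have a unimodal difference, as in the tail alternatives that motivated Ferger's $V$-test, no transform saves more than a constant factor over the Smirnov-test. Some oscillating alternatives, however, are detectable at Kolmogorov distance of order $N^{-3/4}$, whereas the $V$-test stops at $N^{-1/2}$. An asymptotic version holds for the two-sided statistic.
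\end{abstract}

\noindent\textbf{Keywords:} two-sample problem, Vincze-statistic, detection boundary, total variation, location of the maximum

\noindent\textbf{MSC Classification:} 62G10, 62G30, 60G50.

\section{Introduction}
Consider independent i.i.d.\ samples $X_1,\ldots,X_n$ from $F$ and $Y_1,\ldots,Y_m$ from $G$, where $F$ and $G$ are continuous. We wish to test $H_0:F=G$ against $H_1:F\ge G,\ F\ne G$. Put $N=n+m$, write $F_n,G_m$ for the empirical distribution functions, and let $Z_{(1)}<\cdots<Z_{(N)}$ be the ordered pooled sample. The \emph{Vincze-statistic} $(R,D)$ is given by
\[
D=\sup_x\{F_n(x)-G_m(x)\},\qquad R=\min\{1\le i\le N:F_n(Z_{(i)})-G_m(Z_{(i)})=D\}.
\]
Its null-distribution is due to Vincze \cite{V57}, Steck and Simmons \cite{SS} and Gutjahr \cite{Gu}. For a particular uniform alternative, Vincze \cite{V67,V72} found that the pair yields a more powerful test than the Smirnov-test, which uses only $D$; see also Koul and Quine \cite{KQ}.

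Building on his work \cite{F18,F23}, Ferger \cite{F25} proposes the \emph{$V$-test}, which rejects for large values of $T=D/\sqrt{R(N-R)}$, with $T=0$ if $R=N$. He proves that $\sqrt{nmN}\,T$ has a Maxwell-Boltzmann limit under $H_0$. When $F-G$ peaks in a tail, the denominator magnifies $D$ by a large factor, and he therefore expects a large gain in power there. Insensitivity to the tails is a known weakness of the Smirnov-test, see Mason and Schuenemeyer \cite{MS} and Huang \cite{Hu}. The usual remedy is to weight the process before maximizing \cite{ILC,Le}.

We ask how much can be gained by the best possible transform of $(R,D)$. A \emph{test based on $(R,D)$} may be any randomized function of this pair, and it may depend on $n$, $m$ and the alternative. We are not aware of an earlier bound specific to this class of tests. Weak convergence cannot supply one, since the transform may be arbitrarily irregular.

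Throughout we fix $\kappa\in(0,1/2]$ and assume that
\begin{equation}\label{regime}
\kappa\le n/N\le1-\kappa .
\end{equation}
The letter $C$ denotes constants that depend only on $\kappa$. For $0<d\le v\le1$ let $\mathcal F(d,v)$ be the class of pairs $(F,G)$ of continuous distribution functions with $\|F-G\|:=\sup|F-G|\le d$ and total variation distance at most $v$. Put
\[
N^*(d,v):=\max\Big\{\frac1{dv},\ d^{-4/3}\Big\}.
\]

\begin{theorem}\label{main}
Let $0<\alpha<\beta<1$. There are $c_1,c_2>0$, depending only on $\kappa,\alpha,\beta$, such that the following holds under \eqref{regime} for all $0<d\le v\le1$.
\begin{enumerate}
\item[(a)] If $N\le c_1N^*(d,v)$, then every level-$\alpha$ test based on $(R,D)$ has power less than $\beta$ at every pair in $\mathcal F(d,v)$.
\item[(b)] There is a pair in $\mathcal F(d,v)$ satisfying $H_1$ at which, whenever $N\ge c_2N^*(d,v)$, some level-$\alpha$ test based on $R$ alone has power at least $\beta$.
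\end{enumerate}
\end{theorem}

Under $H_1$ the Smirnov-test needs at most order $\|F-G\|^{-2}$ observations. By (a), an unbounded saving over this order requires the total variation distance to be much larger than the Kolmogorov distance, so that $F-G$ must oscillate. Moving a single peak into a tail does not produce one. By (b), oscillation can reduce the exponent from $2$ to $4/3$, and by (a) it can go no lower. The $V$-test does not achieve this reduction (Proposition \ref{Vtest}). We do not optimize constants, and our results leave room for constant-factor gains such as the simulations in \cite{F25} suggest.

Sections 2 and 3 prove the two lower bounds in (a). Section 4 constructs the alternatives for (b), and Section 5 treats the two-sided statistic. The appendix contains the estimates for the empirical process near its maximum on which the proofs rest.

\section{A finite-sample bound for every transform}
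Let $\Delta=\Delta_{nm}(F,G)$ be the total variation distance between the laws of $(R,D)$ under $(F,G)$ and under $H_0$. The power of a test based on $(R,D)$ exceeds its size by at most $\Delta$.

\begin{theorem}\label{geo}
Under \eqref{regime}, $\Delta\le C\sqrt{Ndv}$ for all $(F,G)\in\mathcal F(d,v)$.
\end{theorem}

\begin{example}
Suppose that $F-G\ge0$ consists of at most $k$ monotone pieces, and let $d=\|F-G\|$. The total variation distance is at most $kd$, so every transform needs order $1/(kd^2)$ observations. The Smirnov-test succeeds with order $1/d^2$ observations by the Dvoretzky-Kiefer-Wolfowitz (DKW) inequality \cite{DKW}. Thus the saving is a factor of order at most $k$. For a unimodal difference, $k=2$.
\end{example}

\begin{example}
Let $G$ be uniform on $[0,1]$ and let $F$ be the polygon through $(0,0)$, $(p,2p)$ and $(1,1)$, with $p\le1/4$. This is an instance of Example 1 in \cite{F25}. Both distances equal $p$, so every transform needs order $p^{-2}$ observations.

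Yet order $p^{-1}$ is enough for a simple rank test. With $\lambda=n/N$, the fraction of $X$'s among the $\lfloor Np/2\rfloor$ smallest observations is $\lambda+O_{\PP}((Np)^{-1/2})$ under $H_0$. Under the alternative it is $2\lambda/(1+\lambda)+O_{\PP}((Np)^{-1/2})$, because the observations below $p$ appear in uniformly random order.
\end{example}

\begin{example}
If $F=(1-\varepsilon)G+\varepsilon G'$ with any continuous $G'$, then $\Delta\le C\sqrt N\varepsilon$. Hence all transforms are powerless against sparse mixtures, that is, when $\sqrt N\varepsilon\to0$. For the Smirnov-test and location mixtures this is contained in \cite[Proposition 2]{Hu}.
\end{example}

We now set up the notation for the proofs.

\medskip\noindent\emph{Reduction.}
The statistic depends only on which $X_i$ lie below which $Y_j$. Applying $G$ to both samples preserves this information almost surely (a.s.), makes the $Y_j$ uniform, and increases neither distance. Next divide $[0,1]$ into equal cells and replace each $X_i$ by a uniform point of its cell. Again neither distance increases, and the probability of changing the order of some $X_i$ and $Y_j$ tends to zero with the mesh. We may therefore assume that $G=\Id$ on $[0,1]$ and that $F$ is a continuous, piecewise linear distribution function on $[0,1]$.

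Write $X_i=F^{-1}(U_i)$ with uniform $U_i$, and $\Gamma(x)=\#\{i:U_i\le x\}$. Extend $\Gamma$ and $G_m$ from $[0,1]$ to $\mathbb R$ by $\Gamma(x+1)=\Gamma(x)+n$ and $G_m(x+1)=G_m(x)+1$. The null process $W=\Gamma/n-G_m$ then lives on the circle $\mathbb R/\mathbb Z$. For $\psi:[0,1]\to\mathbb R$ put
\[
W^\psi(x)=\frac{\Gamma(\psi(x))}n-G_m(x),\qquad h_j(\psi)=\frac{\Gamma(\psi(Y_{(j)}))}n-\frac{j-1}m,\quad 1\le j\le m .
\]
Thus $W^F=F_n-G_m$, and a.s.\ $h_j(F)=W^F(Y_{(j)}-)$.

\medskip\noindent\emph{The maximizing point.}
Since $W^F$ decreases only at the $Y_j$ and vanishes at $0$ and $1$, we have $D=\max_jh_j(F)$. Call $1,2,\ldots,m$ the first ordering of the indices and $2,\ldots,m,1$ the second. Let $J$ be the earliest maximizer of $h_j(F)$, in the first ordering if $D>0$ and in the second if $D=0$. Put $\sigma=Y_{(J)}$ and $S=\Gamma(F(\sigma))$. Then
\[
D=\frac Sn-\frac{J-1}m,\qquad R=S+J-1,
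\]
where $R=0$ is to be read as $R=N$. So it suffices to study $(S,J)$.

For $0<u<1$ let $Q_u$ be $m$ times the conditional law of all variables given $Y_1=u$. We write $Q_u[f;A]=\int_Af\,\mathrm dQ_u$, and $J_u$ for the rank of $u$ among the $Y_j$. For $e=1,2$ let $A_e(\psi)$ be the event that $J_u$ is the earliest maximizer of $h_j(\psi)$ in the $e$-th ordering. Let $A(\psi)$ coincide with $A_2(\psi)$ on $\{h_{J_u}(\psi)=0\}$ and with $A_1(\psi)$ elsewhere. Then $A(F)=\{\sigma=u\}$, and exchangeability of the $Y_j$ gives
\begin{equation}\label{palm}
\EE f(\sigma)=\int_0^1Q_u[f(u);A(F)]\du
\end{equation}
for every $f\ge0$, which may also depend on the two unordered samples. In particular $\PP(S=s,J=j)=\int_0^1q^F_u(s,j)\du$, where
\[
q_u^\psi(s,j):=Q_u\big(A(\psi),\ \Gamma(\psi(u))=s,\ J_u=j\big).
\]
Because $\Gamma$ is nondecreasing,
\begin{equation}\label{mono}
\psi\le\tilde\psi,\quad\psi(u)=\tilde\psi(u)\quad\Longrightarrow\quad A_e(\tilde\psi)\subseteq A_e(\psi)\ \text{ and }\ A(\tilde\psi)\subseteq A(\psi).
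\end{equation}

This monotonicity lets us replace an irregular $F$ by a simple majorant that touches it at $u$. With $\langle x\rangle$ the distance from $x$ to $\mathbb Z$, define
\[
\psi_{u,L,w}(x)=x+L\min\{\langle x-u\rangle,w\},\qquad L>0,\quad 0<w\le1/2 .
\]
Put $\rho=\min\{u,1-u\}$. If $w\le\rho$, then $\langle x-u\rangle$ may be replaced here by $|x-u|$ for $x\in[0,1]$. Lemmas \ref{moment} and \ref{cone} in the appendix give
\begin{gather}
Q_u(A(\Id))\le C,\qquad Q_u\big[|\Gamma(u)-nu|;A(\Id)\big]\le C\sqrt{N\rho},\label{basic}\\
Q_u\big(A(\Id)\setminus A(\psi_{u,L,w})\big)\le CL\sqrt{Nw}.\label{conebound}
\end{gather}

\begin{proof}[Proof of Theorem \ref{geo}]
We start from
\begin{equation}\label{start}
\Delta\le\int_0^1\sum_{s,j}\big(q_u^{\Id}(s,j)-q_u^F(s,j)\big)^+\du .
\end{equation}
By \eqref{basic}, the points $u$ with $\rho<2d$ contribute at most $Cd$. Fix $u$ with $\rho\ge2d$, and rescale $F$ on both sides of $u$:
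\[
F^u(x)=\frac{uF(x)}{F(u)}\quad(x\le u),\qquad 1-F^u(x)=\frac{(1-u)(1-F(x))}{1-F(u)}\quad(x\ge u).
\]
Given that exactly $s$ of the $X_i$ lie below $u$, the sample has the same law under $F$ and $F^u$. Hence
\begin{equation}\label{binom}
q_u^F(s,j)=b_u(s)\,q_u^{F^u}(s,j),\qquad b_u(s)=\Big(\frac{F(u)}u\Big)^s\Big(\frac{1-F(u)}{1-u}\Big)^{n-s}.
\end{equation}

Let $g=F-\Id$ and $g^*(u)=\sup_{x\ne u}|g(x)-g(u)|/|x-u|$. For $x\le u$,
\[
F^u(x)-x=\frac{ug(x)-xg(u)}{F(u)}=\frac{u(g(x)-g(u))+(u-x)g(u)}{F(u)},
\]
and $F(u)\ge u/2$. The case $x\ge u$ is symmetric. Therefore
\[
|F^u(x)-x|\le\min\{L|x-u|,4d\},\qquad L:=2g^*(u)+4d/\rho .
\]
With $w=4d/L\le\rho$ and $\psi=\psi_{u,L,w}$, both $F^u$ and $\Id$ lie below $\psi$ and agree with it at $u$. By \eqref{mono}, $q_u^\psi\le q_u^{F^u}$ and $q_u^\psi\le q_u^{\Id}$. So the integrand in \eqref{start} is at most
\begin{equation}\label{two}
Q_u\big(A(\Id)\setminus A(\psi)\big)+Q_u\big[(1-b_u(\Gamma(u)))^+;A(\Id)\big].
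\end{equation}

The first term is at most $C\sqrt{NdL}$ by \eqref{conebound}. For the second, the inequality $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$ gives
\[
1-b_u(s)\le-\log b_u(s)\le C|s-nu|\frac d\rho+C\frac{nd^2}\rho .
\]
With $t=d\sqrt{N/\rho}$, \eqref{basic} now bounds the second term by $C\min\{1,t+t^2\}\le 2Ct$. Altogether, \eqref{two} is at most
\[
C\sqrt{Nd\,g^*(u)}+Cd\sqrt{N/\rho}.
\]

Since $\int_0^1|g'|\le2v$, the Hardy-Littlewood maximal inequality shows that $\{g^*>y\}$ has Lebesgue measure at most $4v/y$. Thus
\[
\int_0^1\sqrt{g^*(u)}\du\le\int_0^\infty\min\{1,4v/y^2\}\,\mathrm dy=4\sqrt v .
\]
As $\rho^{-1/2}$ is integrable and $d\le v$, the theorem follows.
\end{proof}

\section{The barrier at distance $N^{-3/4}$}
Theorem \ref{geo} leaves room for a large gain when $F-G$ oscillates quickly. However, the rank $R/N$ reveals the maximizing point only up to an error of order $N^{-1/2}$, and finer oscillations are blurred. This leads to a bound that does not involve $v$. The exponent $1/6$ in it is not optimized and does not affect Theorem \ref{main}.

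\begin{theorem}\label{barrier}
Under \eqref{regime}, $\Delta\le C(N^{3/4}d)^{1/6}$ for all $(F,G)\in\mathcal F(d,1)$.
\end{theorem}

The proof combines a coupling with smoothness under unit shifts. This is a familiar route to total variation bounds, compare R\"ollin and Ross \cite{RR}. Here the smoothness comes from a second monotonicity property.

\begin{proof}
Put $\eta=(N^{3/4}d)^{1/6}$. We may assume $\eta\le1/10$. If $d\le N^{-5/4}$, Theorem \ref{geo} gives $\Delta\le C\sqrt{Nd}\le C(N^{3/4}d)^{1/4}\le C\eta$. So assume $d>N^{-5/4}$, that is, $\eta>N^{-1/12}$. Define
\[
a=\eta^{5/2}N^{-3/4},\qquad w=\eta^3N^{-1/2},\qquad\ell=\lceil\eta^2\sqrt N\rceil .
\]
Then $d\le a\le w\le\eta/2$, $Na\ge N^{1/24}$ and $\ell\le2\eta^2\sqrt N$.

\smallskip\emph{Step 1: coupling.}
Let $(\sigma_0,S_0,J_0,D_0)$ be the values of $(\sigma,S,J,D)$ computed from the same $U_i,Y_j$ with $\Id$ in place of $F$. Let $\psi=\psi_{\sigma_0,10a/w,w}$, and let $\mathcal E$ be the event that
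\begin{enumerate}
\item[(i)] every arc of length at least $a$ contains between half and twice the expected number of the $U_i$, and likewise of the $Y_j$;
\item[(ii)] $\sigma_0\in[2\eta,1-2\eta]$;
\item[(iii)] $J_0$ maximizes $h_j(\psi)$.
\end{enumerate}
Chernoff's bound for the arcs with endpoints in $N^{-1}\mathbb Z$ shows that (i) fails with probability at most $CN^2\exp(-N^{1/24}/C)$, which is $O(\eta)$. By \eqref{palm}, \eqref{basic} and \eqref{conebound}, conditions (ii) and (iii) fail with probability at most $C\eta$ and $Ca\sqrt{N/w}=C\eta$. Hence $\PP(\mathcal E^c)\le C\eta$.

On $\mathcal E$ we have $|h_j(F)-h_j(\Id)|\le2a$ for all $j$. If $|Y_{(j)}-\sigma_0|\ge w$, then $\psi(Y_{(j)})=Y_{(j)}+10a$, so that
\[
h_j(\Id)+5a\le h_j(\psi)\le h_{J_0}(\Id),\qquad\text{whence}\qquad h_j(F)+a\le h_{J_0}(F).
\]
It follows that $|\sigma-\sigma_0|<w$. The display also applies to $j=1$, since $Y_{(1)}\le a$, and $h_1\ge0$. Therefore, on $\mathcal E$,
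\begin{equation}\label{close}
D,D_0>0,\qquad\sigma,\sigma_0\in[\eta,1-\eta],\qquad|S-S_0|+|J-J_0|\le4Nw .
\end{equation}

\smallskip\emph{Step 2: smoothness.}
For $z\in\mathbb Z^2$ put
\[
p^F(z)=\PP\big((S,J)=z,\ D>0,\ \eta\le\sigma\le1-\eta\big).
\]
We claim that, for $\mathbf e=(1,0)$ and $\mathbf e=(0,-1)$,
\begin{equation}\label{smooth}
\sum_z|p^F(z+\mathbf e)-p^F(z)|\le\frac C{\eta\sqrt N}.
\end{equation}
Writing $\mathrm{Bin}(n,y;s)$ for the binomial probabilities, we have
\[
p^F(s,j)=m\int_\eta^{1-\eta}\mathrm{Bin}(n,F(u);s)\,\mathrm{Bin}(m-1,u;j-1)\,\pi_u(s,j)\du .
\]
Here $\pi_u(s,j)$ is the probability of $\{\sigma=u,D>0\}$, given that $Y_1=u$ and that $s$ of the $X$'s and $j-1$ of the $Y$'s lie below $u$. Under this conditioning the points on either side of $u$ are independent samples from $F$ and $G$ conditioned to that side.

Delete a randomly chosen $X$ on the right of $u$ and add an independent one on the left. This produces the conditional law for $(s+1,j)$. Moving a $Y$ from left to right in the same way produces the law for $(s,j-1)$. Either move adds a positive constant to $F_n-G_m$ on an interval around $u$ and changes nothing elsewhere. Neither creates a $Y$ to the left of $u$. Both therefore preserve the event $\{\sigma=u,D>0\}$, and $\pi_u$ is nondecreasing in $s$ and nonincreasing in $j$.

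Furthermore, for $0\le s\le n$,
\[
\Big(1-\frac{\mathrm{Bin}(n,y;s+1)}{\mathrm{Bin}(n,y;s)}\Big)^+=\frac{(s+1-(n+1)y)^+}{(s+1)(1-y)}\le\frac{|s-ny|+1}{ny(1-y)} .
\]
The sum in \eqref{smooth} equals $2\sum_z(p^F(z)-p^F(z+\mathbf e))^+$. Since $F(u)\in[\eta/2,1-\eta/2]$, for $\mathbf e=(1,0)$ it is at most
\[
\frac C{\eta n}\,\EE\big(|S-nF(\sigma)|+1\big)\le\frac C{\eta n}\Big(\EE\sup_{0\le x\le1}|\Gamma(x)-nx|+1\Big).
\]
The last expectation is $O(\sqrt n)$ by the DKW inequality. For $\mathbf e=(0,-1)$ apply the same argument to the number $m-j$ of $Y$'s on the right of $u$. This proves \eqref{smooth}, also with $\Id$ in place of $F$.

\smallskip\emph{Step 3: conclusion.}
Let $\mu$ be the uniform distribution on $\{1,\ldots,\ell\}^2$. By \eqref{smooth},
\[
\|p^F*\mu-p^F\|_1+\|p^{\Id}*\mu-p^{\Id}\|_1\le\frac{C\ell}{\eta\sqrt N}\le 2C\eta .
\]
A unit shift changes $\mu$ by $2/\ell$ in $\|\cdot\|_1$, so \eqref{close} yields
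\[
\|p^F*\mu-p^{\Id}*\mu\|_1\le2\PP(\mathcal E^c)+8Nw/\ell\le C\eta .
\]
Hence $\|p^F-p^{\Id}\|_1\le C\eta$. By \eqref{close} again, $p^F$ and $p^{\Id}$ each omit mass at most $\PP(\mathcal E^c)$ from the corresponding law of $(S,J)$. Thus $\Delta\le C\eta$.
\end{proof}

\section{Alternatives that attain the bound}
Let $F-G$ be a sawtooth with $k$ teeth of height $a$. Within one tooth the empirical process fluctuates by about $(Nk)^{-1/2}$. If $a$ is larger than this, the maximum is attained near the tip of some tooth, even though its value may hardly change.

\begin{theorem}\label{saw}
Assume \eqref{regime}. Let $0<\eta<1/6$, let $2\le k\le N$ be an integer, and let $0<a\le\eta/(2k)$. On $[0,1]$ put
\[
G(x)=x,\qquad F(x)=x+2a\langle kx\rangle .
\]
This pair satisfies $H_1$ and has Kolmogorov distance $a$ and total variation distance $ka$. The test that rejects when $\langle kR/N\rangle\ge\frac12-2\eta$ has error probabilities of the first and second kind at most
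\[
C\eta+\frac{Ck}{\eta\sqrt N}\qquad\text{and}\qquad\frac C{\eta^4Nka^2}+\frac{Ck}{\eta\sqrt N},
\]
respectively.
\end{theorem}

\begin{proof}
The statements about the pair follow from $F'=1\pm2ka$. Under both hypotheses,
\[
\Big|\frac{S+J-1}N-\sigma\Big|\le\|F_n-F\|+\|G_m-G\|+a .
\]
By the DKW and Markov inequalities, $|\langle kR/N\rangle-\langle k\sigma\rangle|\le\eta$ except with probability $Ck/(\eta\sqrt N)$. Under $H_0$ the density of $\sigma$ is at most $C$, by \eqref{palm} and \eqref{basic}. Hence $\langle k\sigma\rangle\ge\frac12-3\eta$ has probability at most $C\eta$, which gives the first bound.

For the second it remains to show that, under the alternative,
\begin{equation}\label{tip}
\PP\big(\langle k\sigma\rangle<\tfrac12-\eta\big)\le\frac C{\eta^4Nka^2}.
\end{equation}
We may assume $Nka^2\ge1$, so that $Na\ge1$. Fix a cell $I=[(i-1)/k,i/k]$. Let $\omega_I$ be the sum of the oscillations of $\Gamma(x)/n-x$ and $G_m(x)-x$ over $I$. Since $F$ maps $I$ onto itself, for $x\in I$ and either endpoint $z$ of $I$ we have
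\[
\big|W^F(x)-W(z)-2a\langle kx\rangle\big|\le\omega_I .
\]
Suppose that $\sigma$ lies in the interior of $I$ and $\langle k\sigma\rangle<\frac12-\eta$. Comparing $D=W^F(\sigma-)$ with the value at the midpoint of $I$ gives $\omega_I\ge\eta a$. Moreover $F\ge\Id$, so for all $x$ and both endpoints $z$,
\[
W(x)\le W^F(x)\le D\le W(z)+a+\omega_I .
\]

We retain this last condition only on the two arcs of length $1/8$ adjacent to $I$. By Lemma \ref{poisson} we may replace the samples on these arcs and on $I$ by Poisson processes, which makes the three pieces independent. Lemma \ref{survival}, applied to both arcs, bounds the probability of our event by
\[
CN\,\EE\big[(a+\omega_I+1/N)^2;\ \omega_I\ge\eta a\big]\le\frac{9CN\,\EE\,\omega_I^4}{\eta^4a^2}.
\]
Doob's inequality and $k\le N$ give $\EE\,\omega_I^4\le C(Nk)^{-2}$ for the Poisson processes. Summing over the $k$ cells proves \eqref{tip}.
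\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(a) If $N\le c_1N^*(d,v)$, then $Ndv\le c_1$ or $N^{3/4}d\le c_1^{3/4}$. For small $c_1$, Theorems \ref{geo} and \ref{barrier} give $\Delta<\beta-\alpha$.

(b) In Theorem \ref{saw} take
\[
k=\big\lfloor2\min\{v/d,\,d^{-2/3}\}\big\rfloor\ge2,\qquad a=\eta d/4 .
\]
Then $ka\le\eta v/2$, so the pair is admissible and lies in $\mathcal F(d,v)$. If $N\ge c_2N^*(d,v)$, then
\[
\frac k{\sqrt N}\le\frac2{\sqrt{c_2}},\qquad Nka^2\ge\frac{\eta^2}{16}N\min\{dv,d^{4/3}\}\ge\frac{\eta^2c_2}{16}.
\]
Choose first $\eta$ small and then $c_2$ large. The two error probabilities are then at most $\alpha$ and $1-\beta$.
\end{proof}

The $V$-test cannot use this information in $R$. The argument is the one Ferger \cite{F25} gives under $H_0$.

\begin{proposition}\label{Vtest}
Let $N\to\infty$ under \eqref{regime}, and let the continuous $F,G$ vary with $N$ so that $\sqrt N\|F-G\|\to0$. Then the powers of the level-$\alpha$ Smirnov-test and $V$-test tend to $\alpha$.
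\end{proposition}

\begin{proof}
Asymptotic equicontinuity of the uniform empirical process gives $\sqrt N\|W^F-W\|\to0$ in probability. Hence $\sqrt{nm/N}\,W^F$ converges in distribution to a Brownian bridge $B$, which a.s.\ has a unique maximizing point, lying in $(0,1)$. Also $(S+J-1)/N-\sigma\to0$ in probability. By the continuous mapping theorem, $\sqrt{nm/N}\,D$ and $\sqrt{nmN}\,T$ have the same limit laws as under $H_0$. These are the law of $\max B$ and the Maxwell-Boltzmann law \cite[Theorem 3]{F25}, and both have positive densities on $(0,\infty)$.
\end{proof}

So for every $\gamma\in(1/2,3/4)$ and every $\beta<1$ there are one-sided alternatives with $\|F-G\|\le N^{-\gamma}$ at which a test based on $R$ eventually has power at least $\beta$, while the power of the $V$-test tends to its level.

\section{Two-sided alternatives}
For the alternative $F\ne G$, Ferger \cite{F25} uses a transform of $(R^*,D^*)$, which is defined like $(R,D)$ with $|F_n-G_m|$ in place of $F_n-G_m$. Let $\Delta^*$ be the analogue of $\Delta$ for this pair.

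\begin{theorem}
Let $N\to\infty$ under \eqref{regime}, and let $0<d\le v\le1$ depend on $N$. If $N/N^*(d,v)\to0$, then $\sup_{\mathcal F(d,v)}\Delta^*\to0$. If $N/N^*(d,v)\to\infty$, then $\liminf\sup_{\mathcal F(d,v)}\Delta^*\ge1/4$.
\end{theorem}

\begin{proof}
Let $(R^-,D^-)$ be the Vincze-statistic with the samples interchanged, and let $\Omega=\{D>D^-\}$. Then $(R^*,D^*)$ equals $(R,D)$ on $\Omega$ and $(R^-,D^-)$ on $\{D<D^-\}$, and always $R^*\in\{R,R^-\}$. Under $H_0$, $\sqrt{nm/N}(D-D^-)$ converges in distribution to $\max B+\min B$, whose law is continuous and symmetric. Thus $\PP_0(D=D^-)\to0$ and $\PP_0(\Omega)\to1/2$, where $\PP_0$ refers to $H_0$.

By symmetry between the samples, the first assertion follows once we show that
\begin{equation}\label{goal}
\sum_z\big(\PP_0((S,J)=z,\Omega)-\PP((S,J)=z,\Omega)\big)^+\to0
\end{equation}
along any sequence of pairs in $\mathcal F(d,v)$. Passing to subsequences, we may assume $Ndv\to0$ or $N^{3/4}d\to0$. In both cases $\sqrt Nd\to0$, so
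\[
\omega:=\sup_x\frac{\Gamma(x+4d)-\Gamma(x)}n=o_{\PP}(N^{-1/2}).
\]
Hence $\mathcal E_1=\{|\sup W+\inf W|>2\omega\}$ has probability tending to one. On $\mathcal E_1$ the indicator of $\Omega$ is the same for all $W^\psi$ with $\|\psi-\Id\|\le4d$.

If $Ndv\to0$, include $\Omega$ in the definitions of $q_u^F$, $q_u^{F^u}$ and $q_u^{\Id}$ in the proof of Theorem \ref{geo}. Identity \eqref{binom} remains valid. Since $\|F^u-\Id\|\le4d$, the bound \eqref{two} acquires only the extra term $Q_u(A(\Id)\setminus\mathcal E_1)$, whose integral is $\PP(\mathcal E_1^c)$. This gives \eqref{goal}.

If $N^{3/4}d\to0$, we may enlarge $d$ so that $d>N^{-5/4}$. In the proof of Theorem \ref{barrier} replace $\{D>0\}$ by its subset $\Omega$ in the definition of $p^F$, and $\mathcal E$ by $\mathcal E\cap\mathcal E_1$. The moves in Step 2 increase $D$ and do not increase $D^-$, so \eqref{smooth} still holds. Step 3 then bounds the sum in \eqref{goal} by $C\eta+C\PP(\mathcal E_1^c)$.

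For the second assertion take the pair and the test from Theorem \ref{main}(b) with $\alpha=1-\beta=1/12$, and apply the test to $R^*$. Its size is at most $2/12$. Since $W^F\ge W$, we have $\PP(\Omega)\ge\PP_0(\Omega)$, so its power is at least $1/2-1/12-o(1)$.
\end{proof}

\section{Appendix}
Lemmas \ref{poisson} and \ref{survival} are standard, and we include their short proofs. Lemmas \ref{moment} and \ref{cone} establish \eqref{basic} and \eqref{conebound}.

\begin{lemma}\label{poisson}
On an arc of length at most $3/4$, the joint law of the points $U_i$ and $Y_j$ has density at most $C$ with respect to that of two independent Poisson processes of intensities $n$ and $m$. The same holds if $Y_1$ is omitted.
\end{lemma}

\begin{proof}
The $U_i$ form a Poisson process conditioned to have $n$ points. On an arc of length $p$, the density at a configuration of $i$ points is therefore $\PP(\mathrm{Poi}(n(1-p))=n-i)/\PP(\mathrm{Poi}(n)=n)$. This is bounded by Stirling's formula. The $Y_j$ are treated in the same way, noting that $\PP(\mathrm{Poi}(m)=m-1)=\PP(\mathrm{Poi}(m)=m)$.
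\end{proof}

\begin{lemma}\label{survival}
Let $\Pi_1,\Pi_2$ be independent Poisson processes of intensities $n,m$, and let $\Xi=\pm(\Pi_1/n-\Pi_2/m)$. For $x>0$ and $y\ge0$,
\[
\PP\Big(\sup_{[0,x]}\Xi\le y\Big)\le C(y+1/N)\sqrt{N/x}.
\]
\end{lemma}

\begin{proof}
Put $\nu=nm/N$, $\varepsilon=1/\min\{n,m\}$ and $b=\sqrt{x/\nu}$. We prove the bound $3(y+\varepsilon)/b$, for which we may assume $b\ge\varepsilon$. Both $\Xi(t)$ and $\Xi(t)^2-t/\nu$ are martingales. Let $\zeta$ be the exit time of $\Xi$ from $[-b,y]$. Then $\Xi(\zeta)$ has mean zero and lies in $[-2b,y+\varepsilon]$. Consequently
\[
\PP(\Xi(\zeta)<-b)\le\frac{y+\varepsilon}b,\qquad\PP(\zeta>x)\le\frac{\nu\,\EE\,\Xi(\zeta)^2}x\le\frac{2(y+\varepsilon)}b .
\]
The event in question is contained in the union of these two events.
\end{proof}

Let $M_u=\{W(x)\le W(u-)\text{ for all }x\}$. Under $Q_u$ this event contains $A_1(\Id)$, $A_2(\Id)$ and $A(\Id)$, up to null sets.

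\begin{lemma}\label{moment}
Consider an arc of length $w\le1/2$ with one endpoint at $u$. Let $K$ be the number of the $U_i$ in it, and $K'$ the number of $Y_2,\ldots,Y_m$ in it. Then
\[
Q_u(M_u)\le C,\qquad Q_u\big[|K-nw|+|K'-mw|;M_u\big]\le C\sqrt{Nw}.
\]
\end{lemma}

Taking the shorter of the arcs $[0,u]$ and $[u,1]$ gives \eqref{basic}.

\begin{proof}
On $M_u$ the processes $W(u+x)-W(u)$ and $W((u-x)-)-W(u-)$, $x\ge0$, stay at or below $1/m$. Retain this condition for $x\le5/8$ on the side of the given arc, and for $x\le1/8$ on the other side. By Lemma \ref{poisson} we may treat the two sides as independent processes of the type in Lemma \ref{survival}. Each satisfies its condition with probability at most $C/\sqrt N$. As $Q_u$ has total mass $m$, the first bound follows.

For the second, let $\Xi$ be the process on the side of the arc and $\zeta=\inf\{x:\Xi(x)>1/m\}$. Let $\xi(x)$ be either $\Pi_1(x)-nx$ or $\Pi_2(x)-mx$. It suffices to show
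\begin{equation}\label{last}
\EE\big[|\xi(w)|;\zeta>5/8\big]\le C\sqrt w .
\end{equation}
Put $\theta=N\,\EE(\zeta\wedge w)$. Clearly $\theta\le Nw$. By Lemma \ref{survival}, $\PP(\zeta>x)\le C/\sqrt{Nx}$, so also $\theta\le C\sqrt{Nw}$. Optional stopping gives $\EE\,\xi(\zeta\wedge w)^2\le\theta$ and $\EE\,\Xi(\zeta\wedge w)^2\le C\theta/N^2$.

Now use the Markov property at $w$, Lemma \ref{survival} on the remaining interval of length at least $1/8$, and the Cauchy-Schwarz inequality. The left side of \eqref{last} is at most
\[
C\sqrt N\,\EE\big[|\xi(w)|\,(|\Xi(w)|+1/N);\zeta>w\big]\le\frac C{\sqrt N}\sqrt{\theta^2+\theta}.
\]
Since $\theta^2+\theta\le CNw$, this proves \eqref{last}.
\end{proof}

\begin{lemma}\label{cone}
Inequality \eqref{conebound} holds for all $u\in(0,1)$, $L>0$ and $0<w\le1/2$.
\end{lemma}

\begin{proof}
Write $\psi=\psi_{u,L,w}$. Since $h_{J_u}(\psi)=h_{J_u}(\Id)$, it suffices to bound $Q_u(A_e(\Id)\setminus A_e(\psi))$ for $e=1,2$.

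Suppose first that $L\le1/2$. Then $\psi$ is increasing and $\psi(1)=\psi(0)+1$. By rotation invariance of the $U_i$, the process $\Gamma(\psi(x))-\Gamma(\psi(0))$, $0\le x\le1$, counts $n$ independent points with density $\psi'$. Subtracting the same number from all $h_j$ does not affect $A_e$. Therefore
\[
Q_u(A_e(\psi))=Q_u[\Lambda;A_e(\Id)],\qquad\Lambda=\prod_{i=1}^n\psi'(U_i)=(1-L)^{K_-}(1+L)^{K_+},
\]
where $K_-$ and $K_+$ count the $U_i$ in the arcs of length $w$ to the left and right of $u$. Moreover,
\begin{align*}
1-\Lambda\le-\log\Lambda&\le L(K_--K_+)+L^2(K_-+K_+)\\
&\le2L\big(|K_--nw|+|K_+-nw|\big)+2nwL^2 .
\end{align*}
Put $t=L\sqrt{Nw}$. By \eqref{mono} and Lemma \ref{moment},
\[
Q_u(A_e(\Id)\setminus A_e(\psi))=Q_u[1-\Lambda;A_e(\Id)]\le C\min\{1,t+t^2\}\le2Ct .
\]

Now let $L>1/2$ and $w'=2Lw$. Since $\sqrt{Nw'}\le2L\sqrt{Nw}$, a bound $C\sqrt{Nw'}$ is enough. If $Nw'\ge1$, it follows from $Q_u(M_u)\le C$. Otherwise $w'<1/2$. The functions $\psi$ and $\psi_{u,1/2,w'}$ agree at every $Y_j$, unless one of $Y_2,\ldots,Y_m$ lies within distance $w'$ of $u$ on the circle. By Lemma \ref{moment}, the part of $M_u$ on which this happens has $Q_u$-measure at most $C(\sqrt{Nw'}+Nw')\le2C\sqrt{Nw'}$. The first case, applied to $\psi_{u,1/2,w'}$, completes the proof.
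\end{proof}

\end{document}
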